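\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts,amssymb,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{^{\sf T}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\cL}{\mathcal{L}}
\newtheorem{remark}{Remark}[section]
\newtheorem{assum}{Assumption}
\newtheorem{defin}{Definition}

\title{Decentralized Memoryless BFGS Methods and the Newton Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decentralized memoryless BFGS (DMBFGS) method of Wang, Wu and Zhang keeps one secant pair per node and is known to converge when its constant stepsize $\alpha$ is small. We ask what the method does at such stepsizes, and show that it can turn into Newton's method. Suppose that the local functions are strongly convex with Lipschitz Hessians, the network is well connected, and the scaling factor is capped. Then, for small $\alpha$, every node's search direction approaches the Newton direction of the global objective, the iterates follow the Newton flow, and the convergence factor is exactly $1-\alpha$, whatever the condition number $\kappa$. The asymptotic iteration bound drops from order $\kappa^3$ to order $\kappa$. Without the cap, the Newton limit holds for $\kappa<2$ and can fail for every $\kappa>2$. On general networks we find two further obstructions that persist as $\alpha\to0$. We then give a memoryless BFGS method that has the Newton limit on every connected network, using only local secant pairs and one communication round per iteration.
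\end{abstract}

\begin{keywords}
decentralized optimization, memoryless BFGS, gradient tracking, constant stepsize, Newton flow, Dennis--Mor\'e condition, exact linear rate
\end{keywords}

\section{INTRODUCTION}
Let $n\ge2$ nodes of a connected undirected network cooperate to solve
\begin{equation}\label{prob}
\min_{\m z\in\R^p}\;F(\m z):=\frac1n\sum_{i=1}^n f_i(\m z).
\end{equation}
Node $i$ can evaluate $\nabla f_i$ and exchange vectors with its neighbors. Each $f_i$ is $\mu$-strongly convex with an $L$-Lipschitz gradient. We write $\kappa=L/\mu$ and denote the solution by $\m z^*$.

Gradient tracking methods \cite{xu,nedic} solve \eqref{prob} at a linear rate with a constant stepsize, and accelerated versions reach the optimal first-order complexity \cite{song}. Decentralized quasi-Newton methods \cite{eisen17,eisen19,zlsl} add curvature information to such schemes. Among the cheapest is the DMBFGS method of Wang, Wu and Zhang \cite{wwz}. Each node applies Shanno's memoryless BFGS matrix \cite{shanno} to its tracked gradient. It builds this matrix from the last change of the tracked gradient when an eigenvalue test allows, and from the last change of its own gradient otherwise.

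The convergence proofs in \cite{zlsl,wwz} use only bounds $\psi\m I\preceq\m H\preceq\Psi\m I$ on the quasi-Newton matrices. Liu et al.\ \cite{liu} identify this practice as one reason why decentralized second-order methods often lack provable gains. For DMBFGS the bounds have $\psi\le1/(2L)$ and $\Psi\ge2/\mu$. Such a proof also covers $\m H=\psi\m I$, so it cannot give a convergence factor below $1-\alpha/(2\kappa)$ at stepsize $\alpha$. The iteration bound of \cite{wwz} is of order at least $\kappa^4\ln(1/\epsilon)$ in general and $\kappa^3\ln(1/\epsilon)$ under exact averaging. The later memoryless method of Wu and Wang \cite{wuwang} addresses sublinear rates for nonconvex problems.

Known ways of recovering Newton's direction use more information. Newton--Raphson consensus \cite{varagnolo} approximates the Newton flow by a separation of time scales. It is the closest predecessor of our results, but its nodes average Hessians. The method of \cite{liu} tracks compressed Hessians, and Newton tracking \cite{nt} obtains a regularized Newton direction from local Hessians. In the centralized setting, full BFGS satisfies the Dennis--Mor\'e condition \cite{dm}. Limited-memory BFGS inherits it when its pairs are aggregated to reproduce the full matrix \cite{berahas}. To our knowledge, no such result was available for the memoryless update, even on a single node.

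This paper shows that one secant pair per node can be enough. Assuming Lipschitz Hessians, we obtain the following results.
\begin{itemize}
\item[1.] On a well-connected network, DMBFGS with its scaling factor capped at $1/L$ converges globally for every $\alpha\le1/(16\kappa)$, with factor at most $1-\alpha$. For small $\alpha$ the factor is exactly $1-\alpha$, and the Dennis--Mor\'e condition for $F$ holds at every node. As $\alpha\to0$, the iterates follow the Newton flow uniformly for all time.
\item[2.] We locate the limits of this behavior. Without the cap, the threshold is $\kappa=2$. For quadratics on an arbitrary network, an explicit cubic matrix polynomial governs the stability of the Newton regime. Stability can be lost when the mixing matrix has an eigenvalue below $2-\sqrt5$, or when one node has more than twice the average curvature.
\item[3.] We propose a primal--dual memoryless BFGS method (PDMBFGS) that follows the Newton flow of $F$ on every connected network, with no similarity assumption on the $f_i$. A node stores $O(p)$ numbers, sends one vector per iteration, and needs no eigenvalue test.
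\end{itemize}
Section~2 states the question and proves the first and third results. Section~3 proves the second, and Section~4 concludes.

\subsection{Notation}
Vectors and matrices are boldface, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\m a\|_{\m N}^2=\m a\tr\m N\m a$. The pseudoinverse of $\m N$ is $\m N^\dagger$. Local vectors $\m a_i\in\R^p$ are stacked as $\m a\in\R^{np}$, and local matrices $\m A_i$ form the block diagonal matrix $\m A$. Their averages are $\bar{\m a}$ and $\bar{\m A}$. We set $\m M=\frac1n\m 1\m 1\tr\otimes\m I_p$ and $\m a_\perp=\m a-\m M\m a$. For iterates $\m x_i^t$ and stepsize $\alpha$, let
\[
\m g_i^t=\nabla f_i(\m x_i^t),\qquad \m s^t=\m x^{t+1}-\m x^t,\qquad \hat{\m y}^t=\m g^{t+1}-\m g^t,\qquad \theta=1-\alpha .
\]
Superscripts on iterates are iteration indices, whereas $\theta^t$ is a power.

\section{ALGORITHMS AND CONVERGENCE RESULTS}
We begin with the standing assumption, the memoryless BFGS matrix, and two lemmas used for both methods.

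\begin{assum}\label{as1}
Each $f_i$ is twice differentiable, $\mu\m I\preceq\nabla^2f_i\preceq L\m I$, and $\nabla^2f_i$ is $L_2$-Lipschitz continuous.
\end{assum}

With $\m A_i^t=\int_0^1\nabla^2f_i(\m x_i^t+r\m s_i^t)\,dr$, it follows that
\begin{equation}\label{At}
\hat{\m y}^t=\m A^t\m s^t,\qquad \|\m A^t-\m A^{t-1}\|\le L_2(\|\m s^t\|+\|\m s^{t-1}\|).
\end{equation}

\begin{defin}
A mixing matrix $\tilde{\m W}$ is a symmetric stochastic matrix whose entry $\tilde W_{ij}$ is positive exactly when $i=j$ or $\{i,j\}$ is an edge.
\end{defin}

Its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>-1$. We put $\m W=\tilde{\m W}\otimes\m I_p$ and $\sigma=\|\m W-\m M\|<1$.

Fix a cap $\bar\tau\in[1/L,\infty]$. For $\m s\tr\m y>0$, the memoryless BFGS matrix is
\begin{equation}\label{H}
H(\m s,\m y)=\tau\Big(\m I-\frac{\m s\m y\tr}{\m s\tr\m y}\Big)\Big(\m I-\frac{\m y\m s\tr}{\m s\tr\m y}\Big)+\frac{\m s\m s\tr}{\m s\tr\m y},
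\qquad \tau=\min\Big\{\frac{\m s\tr\m y}{\|\m y\|^2},\bar\tau\Big\},
\end{equation}
and we set $H(\m 0,\m 0)=\m I/L$. The secant equation $H(\m s,\m y)\m y=\m s$ always holds. The default in \cite{wwz} is $\bar\tau=\infty$, although other bounded scalings are explicitly allowed there. Define
\begin{equation}\label{delta}
\delta=\min\big\{1/\kappa,\;2-\min\{L\bar\tau,\kappa\}\big\}.
\end{equation}
Then $\delta>0$ exactly when $\bar\tau<2/L$ or $\kappa<2$, and $\delta=1/\kappa$ when $\bar\tau=1/L$. The next lemma collects standard properties of the update; compare \cite{bdm,wwz}.

\begin{lemma}\label{lemH}
If $\mu\m I\preceq\m A\preceq L\m I$ and $\m H=H(\m s,\m A\m s)$, then
\[
\frac1{2L}\m I\preceq\m H\preceq\frac2\mu\m I
\qquad\mbox{and}\qquad
\|\m I-\m A^{1/2}\m H\m A^{1/2}\|\le1-\delta .
\]
\end{lemma}
\begin{proof}
The case $\m s=\m 0$ is clear. Otherwise let $\m y=\m A\m s$, so that $1/L\le\tau\le\min\{\bar\tau,1/\mu\}$. The projectors in \eqref{H} have norm at most $\|\m s\|\|\m y\|/\m s\tr\m y$. Hence $\|\m H\|\le2\|\m s\|^2/\m s\tr\m y\le2/\mu$. Also,
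\[
\m H^{-1}=\tau^{-1}(\m I-\m s\m s\tr/\|\m s\|^2)+\m y\m y\tr/\m s\tr\m y\preceq2L\m I .
\]
Finally, if $\m P$ is the orthogonal projector onto $(\m A^{1/2}\m s)^\perp$, then
\begin{equation}\label{PAP}
\m I-\m A^{1/2}\m H\m A^{1/2}=\m P(\m I-\tau\m A)\m P,
\end{equation}
and $\|\m I-\tau\m A\|\le1-\delta$.
\end{proof}

The second lemma separates a slowly decaying vector from a quickly decaying error.

\begin{lemma}\label{two}
Let $0<4\alpha\le\beta\le1$ and $c\ge0$. Suppose that vectors $\m S^k$ and numbers $E_k\ge0$ satisfy, with $N_k=\|\m S^k\|+E_k$,
\begin{equation}\label{twoeq}
\|\m S^{k+1}-\theta\m S^k\|\le\alpha E_{k+1},\qquad E_{k+1}\le(1-\beta)E_k+c\alpha N_k^2
\end{equation}
for all $k\ge0$. If $24c\alpha N_0\le\beta$, then $N_k\le3N_0\theta^k$, $E_k=o(\theta^k)$, the sequence $\theta^{-k}\m S^k$ converges, and
\[
\|\theta^{-k}\m S^k-\m S^0\|\le(\alpha/\beta)(2N_0+18cN_0^2).
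\]
\end{lemma}
\begin{proof}
Put $\gamma=18c\alpha N_0^2/\beta\le3N_0/4$, and suppose that $N_j\le3N_0\theta^j$ for $j<k$. Since $\theta^2-(1-\beta)\ge\beta/2$, summing the second recursion gives
\begin{equation}\label{Ej}
E_j\le(1-\beta)^jE_0+\gamma\theta^{2j}\qquad(j\le k).
\end{equation}
The first recursion then gives
\[
\|\theta^{-k}\m S^k-\m S^0\|\le\alpha\sum_{j=1}^k\theta^{-j}E_j\le\frac{4\alpha}{3\beta}N_0+\gamma .
\]
Thus $\theta^{-k}N_k\le\frac43N_0+2\gamma\le3N_0$, which closes the induction. By \eqref{Ej}, the series $\sum_j\theta^{-j}E_j$ converges, and the remaining claims follow.
\end{proof}

\subsection{Some Background On DMBFGS}
Algorithm~\ref{alg1} is the method of \cite{wwz}, written with the matrix \eqref{H}. We call $(\m s_i^t,\check{\m y}_i^t)$ the \emph{tracked pair} and $(\m s_i^t,\hat{\m y}_i^t)$ the \emph{local pair}. The interval $[l,u]$ is meant to be wide, and we assume that
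\[
0<l\le\min\{1,1/(4L)\},\qquad u\ge\max\{1,4/\mu\}.
\]
By Lemma~\ref{lemH}, every $\m H_i^t$ then has its spectrum in $[l,u]$. Averaging Step~4 gives $\bar{\m v}^t=\bar{\m g}^t$.

\begin{algorithm}[htb]
\caption{DMBFGS \cite{wwz} at node $i$}\label{alg1}
\begin{algorithmic}[1]
\Require $\m x_i^0$, stepsize $\alpha$, mixing matrix $\tilde{\m W}$, parameters $l,u,\bar\tau$.
\State Set $t=0$, $\m v_i^0=\m g_i^0$ and $\m H_i^0=\m I$.
\State $\m d_i^t=-\m H_i^t\m v_i^t$.
\State $\m x_i^{t+1}=\sum_j\tilde W_{ij}(\m x_j^t+\alpha\m d_j^t)$.
\State $\m v_i^{t+1}=\sum_j\tilde W_{ij}(\m v_j^t+\hat{\m y}_j^t)$ and $\check{\m y}_i^t=\m v_i^{t+1}-\m v_i^t$.
\State If $(\m s_i^t)\tr\check{\m y}_i^t>0$ and $H(\m s_i^t,\check{\m y}_i^t)$ has its spectrum in $[l,u]$, accept it as $\m H_i^{t+1}$. Otherwise set $\m H_i^{t+1}=H(\m s_i^t,\hat{\m y}_i^t)$.
\State Increase $t$ by one and return to Step 2.
\end{algorithmic}
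\end{algorithm}

Centralized quasi-Newton methods are usually studied with a line search or with unit steps. DMBFGS is instead proved to converge for a small constant stepsize, which raises the following question: {\it Which trajectory does DMBFGS follow as $\alpha\to0$, and does the secant equation have any effect on it?}

A single node with a quadratic objective suggests the answer. The secant equation $\m H\m y=\m s$ is equivalent to
\begin{equation}\label{key}
-\m H\m v=\frac\theta\alpha\m s-\m H\m r,\qquad\mbox{where }\ \m r=\m v+\frac\theta\alpha\m y,
\end{equation}
for $0<\alpha<1$. With Hessian $\m A$, the vector $\m r^t=\m g^{t-1}+\m A\m d^{t-1}$ is the residual of the Newton equation, and \eqref{key} gives $\m r^{t+1}=(\m I-\m A\m H^t)\m r^t$. The stepsize has cancelled. However slowly the iterate moves, the directions run a linear solver at full speed. We make the expected consequences precise as follows.

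\begin{defin}
A run is \emph{asymptotically Newton} if there are $\m e_i\in\R^p$ such that, as $t\to\infty$,
\begin{equation}\label{AN}
\m x_i^t-\m z^*=\theta^t(\m e_i+o(1)),\qquad \m d_i^t=-\theta^t(\m e_i+o(1)),\qquad i=1,\dots,n.
\end{equation}
For a common starting point $\m x_i^0=\m z^0\ne\m z^*$, let
\[
\Delta(\alpha)=\sup_{t\ge0}\max_i\|\theta^{-t}\nabla F(\m x_i^t)-\nabla F(\m z^0)\|.
\]
The method \emph{follows the Newton flow} from $\m z^0$ if $\Delta(\alpha)\to0$ as $\alpha\to0$.
\end{defin}

An asymptotically Newton run converges with factor at most $\theta$. If $\m e_i\ne\m 0$, then
\begin{equation}\label{DM}
\frac{\|\m x_i^{t+1}-\m z^*\|}{\|\m x_i^t-\m z^*\|}\to1-\alpha,
\qquad
\frac{\|\nabla^2F(\m x_i^t)\m d_i^t+\nabla F(\m x_i^t)\|}{\|\m d_i^t\|}\to0 .
\end{equation}
The second limit is the Dennis--Mor\'e condition for the global objective. All $\m e_i$ are nonzero whenever $\Delta(\alpha)<\|\nabla F(\m z^0)\|$.

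The Newton flow $\m z'=-\nabla^2F(\m z)^{-1}\nabla F(\m z)$ with $\m z(0)=\m z^0$ satisfies $\nabla F(\m z(r))=\exp(-r)\nabla F(\m z^0)$. By strong convexity,
\[
\|\m x_i^t-\m z(-t\ln\theta)\|\le\theta^t\Delta(\alpha)/\mu\qquad\mbox{for all }t\mbox{ and }i.
\]

\subsection{Newton Limit of DMBFGS}
We first write \eqref{key} for the whole network. Let
\[
\m r^t=\frac{\m v^t-\theta\m v^{t-1}}\alpha,\qquad
\m w^t=\frac{\m s^t-\theta\m s^{t-1}}\alpha,\qquad
\m q^t=\frac{\m x^t_\perp}\alpha .
\]

\begin{lemma}\label{rec}
If all nodes accept their tracked pairs with index $t-1$, then
\begin{align}
\m q^{t+1}&=(\m W-\m M)\big((1+\theta)\m q^t-\theta\m q^{t-1}-\m H^t\m r^t\big),\label{ra}\\
\m w^t&=-\m M\m H^t\m r^t+\m q^{t+1}-(1+\theta)\m q^t+\theta\m q^{t-1},\label{rb}\\
\m r^{t+1}&=\m W\big(\m r^t+\m A^{t-1}\m w^t+(\m A^t-\m A^{t-1})\m s^t/\alpha\big).\label{rc}
\end{align}
\end{lemma}
\begin{proof}
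Since $\m r^t=\m v^t+\theta\check{\m y}^{t-1}/\alpha$, identity \eqref{key} reads
\begin{equation}\label{dt}
\m d^t=\theta\m s^{t-1}/\alpha-\m H^t\m r^t .
\end{equation}
Inserting this into $\m q^{t+1}=(\m W-\m M)(\m q^t+\m d^t)$ gives \eqref{ra}. Inserting it into $\m M\m s^t=\alpha\m M\m d^t$, and using $\m s_\perp^t=\alpha(\m q^{t+1}-\m q^t)$, gives \eqref{rb}. Step~4 gives $\m r^{t+1}=\m W(\m r^t+(\hat{\m y}^t-\theta\hat{\m y}^{t-1})/\alpha)$, which is \eqref{rc} by \eqref{At}.
\end{proof}

For the rest of this subsection, suppose that
\begin{equation}\label{hyp}
\delta>0,\qquad 0<\alpha\le\delta/16,\qquad \sigma\le\Lambda^{-C_0},\quad\mbox{where }\ \Lambda=\max\{n,\,u/l,\,1/\delta\}.
\end{equation}
Here $C_0$ is a sufficiently large absolute constant.

In the proofs we take $L=1$. This is harmless, because dividing the $f_i$ by $L$ and multiplying $l,u,\bar\tau,\m H^0$ by $L$ changes neither $\m x^t$ nor $\m d^t$. Then $16$, $\kappa$, $u$ and $1/l$ are all at most $\Lambda$. We write $a\lesssim b$ if $a\le\Lambda^Cb$ for an absolute constant $C$. Let $\eta=\Lambda^{-C_1}$. No exponent hidden in $\lesssim$ depends on $C_0$ or $C_1$, and we choose first $C_1$ and then $C_0$ large enough.

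Define
\[
\m G^t=\nabla F(\bar{\m x}^t),\qquad D_t=\|\m x^t_\perp\|+\|\m v^t_\perp\|,\qquad U_t=D_t+\alpha\|\m G^t\| .
\]
Then $\|\m v_i^t-\m G^t\|\le D_t$, so $\|\m d_i^t\|\le u(\|\m G^t\|+D_t)$. Steps 3 and 4 give
\begin{gather*}
\m x_\perp^{t+1}=(\m W-\m M)(\m x_\perp^t+\alpha\m d^t),\qquad
\m v_\perp^{t+1}=(\m W-\m M)(\m v_\perp^t+\hat{\m y}^t),\\
\m s^t=(\m W-\m I)\m x_\perp^t+\alpha\m W\m d^t .
\end{gather*}
Consequently,
\begin{equation}\label{crude}
\|\m s^t\|\lesssim U_t,\qquad D_{t+1}\lesssim\sigma U_t,\qquad U_{t+1}\lesssim U_t .
\end{equation}
Call a time $t$ \emph{good} if $D_t<\eta\alpha\|\m G^t\|$, and \emph{bad} otherwise.

\begin{lemma}\label{good}
If $t$ is good, then $D_{t+1}\le\frac14\eta\alpha\|\m G^t\|$, all nodes accept their tracked pairs with index $t$, and
\begin{equation}\label{Hgood}
\tfrac14\m I\preceq\m H_i^{t+1}\preceq4\kappa\m I,\qquad
\|\m I-(\bar{\m A}^t)^{1/2}\m H_i^{t+1}(\bar{\m A}^t)^{1/2}\|\le1-\tfrac78\delta .
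\end{equation}
\end{lemma}
\begin{proof}
The bound on $D_{t+1}$ follows from \eqref{crude} and $U_t\le2\alpha\|\m G^t\|$. We have $\|\bar{\m d}^t\|\ge(l-u\eta)\|\m G^t\|$ and $\|\m s_i^t-\alpha\bar{\m d}^t\|\le D_t+D_{t+1}$. Therefore $\|\m s_i^t\|\ge\alpha l\|\m G^t\|/2$. Moreover,
\[
\check{\m y}_i^t-\bar{\m A}^t\m s_i^t=(\m v_\perp^{t+1}-\m v_\perp^t)_i+\frac1n\sum_j\m A_j^t(\m s_j^t-\m s_i^t)
\]
has norm at most $2(D_t+D_{t+1})\lesssim\eta\|\m s_i^t\|$.

The matrix \eqref{H} is unchanged by a common scaling of $\m s$ and $\m y$. For $\|\m s\|=1$, it is Lipschitz in $\m y$ on the convex set $\{\m s\tr\m y\ge\mu/2,\ \|\m y\|\le2\}$, with constant $\lesssim1$. Thus
\[
\|H(\m s_i^t,\check{\m y}_i^t)-H(\m s_i^t,\bar{\m A}^t\m s_i^t)\|\lesssim\eta .
\]
Lemma~\ref{lemH} now shows that $H(\m s_i^t,\check{\m y}_i^t)$ satisfies \eqref{Hgood}, so it is accepted.
\end{proof}

\begin{lemma}\label{dich}
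If $t-1$ and $t$ are good, then $\|\m G^{t+1}\|\ge\frac12\|\m G^t\|$, all later times are good, and the gradients $\m G^k$ tend to zero. If no two consecutive times are good, then $U_t=O(2^{-t})$.
\end{lemma}
\begin{proof}
In the first case, \eqref{Hgood} and $\alpha\le1/(16\kappa)$ give
\[
\|\m G^{t+1}-\m G^t\|\le\alpha\|\bar{\m d}^t\|\le8\alpha\kappa\|\m G^t\|\le\tfrac12\|\m G^t\| .
\]
Hence $t+1$ is good by Lemma~\ref{good}, and so are all later times. At these times,
\[
\|\bar{\m d}^t+\bar{\m H}^t\m G^t\|\le4\kappa D_t\le\tfrac14\eta\|\m G^t\|,\qquad
\alpha\|\bar{\m H}^t\m G^t\|^2\le\tfrac14(\m G^t)\tr\bar{\m H}^t\m G^t .
\]
It follows that
\[
F(\bar{\m x}^{t+1})-F(\bar{\m x}^t)\le\alpha(\m G^t)\tr\bar{\m d}^t+\tfrac12\alpha^2\|\bar{\m d}^t\|^2\le-\alpha\big(\tfrac3{16}-\eta\big)\|\m G^t\|^2,
\]
so the gradients tend to zero.

In the second case, each bad time $t$ is followed by a next bad time $t'\le t+2$. By \eqref{crude}, $U_{t'}\le2D_{t'}/\eta\lesssim\sigma U_t/\eta$, so $U_{t'}\le U_t/4$. The bound $U_{t+1}\lesssim U_t$ covers the times in between.
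\end{proof}

\begin{lemma}\label{contr}
Suppose that all times from $t_0-2$ on are good. There are numbers $E_t$ with
\[
\|\bar{\m r}^t\|+\|\m r_\perp^t\|+\|\m q^t\|\le E_t\lesssim\|\m G^t\|
\]
such that \eqref{twoeq} holds for $t\ge t_0$ with $\m S^t=\bar{\m g}^t$ and $\beta=\delta/2$. The constant $c$ does not depend on $\alpha$ or $t_0$.
\end{lemma}
\begin{proof}
Let
\[
a_t=\|(\bar{\m A}^{t-1})^{-1/2}\bar{\m r}^t\|,\qquad b_t=\|\m r_\perp^t\|+\|\m q^t\|+\tfrac14\|\m q^{t-1}\| .
\]
Let $\hat a$ and $\hat b$ be the values of $a_{t+1}$ and $b_{t+1}$ obtained when $\m A^t$ is replaced by $\m A^{t-1}$, both in \eqref{rc} and in the definition of $a_{t+1}$. By \eqref{ra} and \eqref{rb},
\[
\|\m q^{t+1}\|\lesssim\sigma(a_t+b_t),\qquad \|\m w_i^t+\bar{\m H}^t\bar{\m r}^t\|\lesssim b_t+\sigma a_t .
\]
The average of the modified \eqref{rc} is therefore $(\m I-\bar{\m A}^{t-1}\bar{\m H}^t)\bar{\m r}^t$, up to an error $\lesssim b_t+\sigma a_t$. Its deviation from the average is $\lesssim\sigma(a_t+b_t)$. By \eqref{Hgood}, there is a fixed $K$ with $1\le K\lesssim1$ such that
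\[
\hat a\le\big(1-\tfrac78\delta+K\sigma\big)a_t+Kb_t,\qquad \hat b\le\tfrac14b_t+K\sigma(a_t+b_t).
\]
Set $E_t=a_t+8Kb_t$. For $C_0$ large enough,
\[
\hat a+8K\hat b\le\big(1-\tfrac78\delta+9K^2\sigma\big)a_t+(3K+8K^2\sigma)b_t\le(1-\delta/2)E_t .
\]

Restoring $\m A^t$ adds at most a constant times $\|\m A^t-\m A^{t-1}\|(E_t+\|\m s^t\|/\alpha)$. By \eqref{crude} and Lemma~\ref{dich},
\[
\|\m s^t\|+\|\m s^{t-1}\|\lesssim\alpha\|\m G^t\|\le2\alpha\|\bar{\m g}^t\| .
\]
Together with \eqref{At}, this proves the second inequality in \eqref{twoeq}. The first follows from $\bar{\m g}^{t+1}-\theta\bar{\m g}^t=\alpha\bar{\m r}^{t+1}$. Finally, $E_t\lesssim\|\m G^t\|$ holds because $t-1$ and $t$ are good, $\m r^t=\m v^t+\theta\check{\m y}^{t-1}/\alpha$, and $\|\check{\m y}^{t-1}\|\le2\|\m s^{t-1}\|$.
\end{proof}

\begin{theorem}\label{thmA}
There is an absolute constant $C_0$ such that, under Assumption~\ref{as1} and condition \eqref{hyp}, DMBFGS has the following properties.
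\begin{itemize}
\item[(a)] Every run is asymptotically Newton, with $\m e_1=\dots=\m e_n$.
\item[(b)] For every common starting point $\m z^0\neq\m z^*$, we have $\Delta(\alpha)=O(\alpha\ln(1/\alpha))$ as $\alpha\to0$. In particular, \eqref{DM} holds at all nodes for all sufficiently small $\alpha$.
\end{itemize}
\end{theorem}
\begin{proof}
(a) In the second case of Lemma~\ref{dich}, \eqref{AN} holds with $\m e_i=\m 0$, since $\theta>1/2$. In the first case, $\|\bar{\m g}^t\|+E_t\to0$ by Lemma~\ref{contr}, so Lemma~\ref{two} applies from a sufficiently late time. Thus $\theta^{-t}\bar{\m g}^t$ has a limit $\m g^\infty$, while $\m r^t$ and $\m x_\perp^t$ are $o(\theta^t)$. The first part of \eqref{AN} follows with $\m e_i=\nabla^2F(\m z^*)^{-1}\m g^\infty$. The second follows from \eqref{dt}.

(b) Let $t_0=2+\lceil2\log_2(1/\alpha)\rceil$. We have
\[
D_{t+1}\le\tfrac1{16}\eta(D_t+\alpha\|\m G^t\|),\qquad \|\m G^{t+1}-\m G^t\|\le\alpha u(\|\m G^t\|+D_t).
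\]
Since $\alpha t_0\to0$, for small $\alpha$ and all $t\le t_0$ we obtain
\[
\|\m G^t-\m G^0\|=O(\alpha t_0),\qquad D_t\le2^{-t}D_0+\tfrac14\eta\alpha\|\m G^0\|,\qquad \|\m x_\perp^t\|=O(\alpha).
\]
The last estimate uses $\m x_\perp^0=\m 0$. So the terms with $t\le t_0$ in $\Delta(\alpha)$ are $O(\alpha t_0)$, and the times $t_0-2$ and $t_0-1$ are good.

By Lemma~\ref{contr}, $\|\bar{\m g}^{t_0}\|+E_{t_0}=O(1)$. For small $\alpha$, Lemma~\ref{two} therefore applies from $t_0$. Uniformly in $t\ge t_0$, it gives
\[
\theta^{t_0-t}\bar{\m g}^t=\bar{\m g}^{t_0}+O(\alpha),\qquad
\|\nabla F(\m x_i^t)-\bar{\m g}^t\|\le2\alpha E_t=O(\alpha\theta^{t-t_0}).
\]
Since $\theta^{-t_0}=1+O(\alpha t_0)$, the proof is complete.
\end{proof}

\begin{remark}
Three comments on Theorem~\ref{thmA} are in order.
\begin{itemize}
\item[(a)] With $\bar\tau=1/L$ and $\alpha=1/(16\kappa)$, accuracy $\epsilon$ takes at most $16\kappa\ln(1/\epsilon)+O(1)$ iterations. The $O(1)$ term depends on the problem and the starting point, but not on $\epsilon$. The bound of \cite{wwz}, which needs neither a cap nor Lipschitz Hessians, is of order at least $\kappa^3\ln(1/\epsilon)$ even for $\sigma=0$. Our stepsize also does not depend on $l$ or $u$.
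\item[(b)] Any connected network satisfies the condition on $\sigma$ if each mixing step is repeated $\lceil C_0\ln\Lambda/(1-\sigma)\rceil$ times. Repeated mixing is also used in \cite{liu}.
\item[(c)] For $\kappa<2$, the theorem covers the default scaling $\bar\tau=\infty$.
\end{itemize}
\end{remark}

\subsection{Primal--Dual Memoryless BFGS Method}
Section~3 shows that tracked pairs can destabilize the Newton regime on general networks. We therefore turn to local pairs.

If all nodes take the same step $\m s$, the matrices $\m H_i=H(\m s,\m A_i\m s)$ satisfy $\frac1n\sum_i\m H_i^{-1}\m s=\bar{\m A}\m s$. Thus their harmonic mean obeys the global secant equation. DMBFGS makes the vectors $\m v_i$ agree, so it applies their arithmetic mean. To obtain the harmonic mean, we adjust the $\m v_i$ until the points $\m x_i-\m H_i\m v_i$ agree, while preserving $\bar{\m v}=\bar{\m g}$. This gives Algorithm~\ref{alg2}. Its primal--dual form resembles Newton tracking \cite{nt}, which uses regularized local Hessians and exchanges a different extrapolated point.

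\begin{algorithm}[htb]
\caption{PDMBFGS at node $i$}\label{alg2}
\begin{algorithmic}[1]
\Require $\m x_i^0$, stepsize $\alpha$, mixing matrix $\tilde{\m W}$, parameters $\rho,\bar\tau$.
\State Set $t=0$, $\m v_i^0=\m g_i^0$ and $\m H_i^0=\m I/L$.
\State $\m d_i^t=-\m H_i^t\m v_i^t$, \ $\bm\xi_i^{t+1}=\m x_i^t+\m d_i^t$ \ and \ $\m x_i^{t+1}=\m x_i^t+\alpha\m d_i^t$.
\State $\m v_i^{t+1}=\m v_i^t+\hat{\m y}_i^t+\rho\big(\bm\xi_i^{t+1}-\sum_j\tilde W_{ij}\bm\xi_j^{t+1}\big)$.
\State $\m H_i^{t+1}=H(\m s_i^t,\hat{\m y}_i^t)$.
\State Increase $t$ by one and return to Step 2.
\end{algorithmic}
\end{algorithm}

\subsubsection{Convergence of PDMBFGS}
We now allow any $L$ and any mixing matrix. Assume $\delta>0$ and set
\begin{equation}\label{par}
\cL=\m I-\m W,\qquad \rho=\frac{\delta\mu}8,\qquad \beta=\frac{\rho(1-\lambda_2)}{2L}=\frac{\delta(1-\lambda_2)}{16\kappa}.
\end{equation}
For $t\ge1$, let $\m r^t=\m v^t+\theta\hat{\m y}^{t-1}/\alpha=\m v^t+\theta\m A^{t-1}\m d^{t-1}$. The secant equation gives $\m d^t=\theta\m d^{t-1}-\m H^t\m r^t$, as in \eqref{key}. Steps 2 and 3 then yield
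\begin{equation}\label{inner}
\begin{aligned}
\bm\xi^{t+1}&=\bm\xi^t-\m H^t\m r^t,\\
\m r^{t+1}&=\m r^t-\m A^{t-1}\m H^t\m r^t+\rho\cL\bm\xi^{t+1}+(\m A^t-\m A^{t-1})\m d^t .
\end{aligned}
\end{equation}
Apart from its last term, this is an inexact Uzawa iteration; compare \cite{bpv}. For $\mu\m I\preceq\m A\preceq L\m I$, we measure its error by
\[
\mathcal E_{\m A}(\m r,\bm\xi)^2=\|\m r\|^2_{\m A^{-1}}+\min_{\m z\in\R^p}\|\bm\xi-\m A^{-1}\m r-\m 1\otimes\m z\|_{\m A}^2 .
\]

\begin{lemma}\label{uzawa}
Suppose that $\|\m I-\m A^{1/2}\m H\m A^{1/2}\|\le1-\delta$. If $\bm\xi^+=\bm\xi-\m H\m r$ and $\m r^+=\m r-\m A\m H\m r+\rho\cL\bm\xi^+$, then
\[
\mathcal E_{\m A}(\m r^+,\bm\xi^+)\le(1-\beta)\,\mathcal E_{\m A}(\m r,\bm\xi).
\]
\end{lemma}
\begin{proof}
The matrix $\m Q=\rho\m A^{-1/2}\cL\m A^{-1/2}$ has null space $\m A^{1/2}(\m 1\otimes\R^p)$. Its nonzero eigenvalues are those of $\rho\cL^{1/2}\m A^{-1}\cL^{1/2}$, so they lie in $[2\beta,\delta/4]$.

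Let $\m a=\m A^{-1/2}\m r$, and let $\m b$ be the orthogonal projection of $\m A^{1/2}\bm\xi-\m a$ onto the range of $\m Q$. Then $\mathcal E_{\m A}^2=\|\m a\|^2+\|\m b\|^2$. With $\m c=(\m I-\m A^{1/2}\m H\m A^{1/2})\m a$, we have $\m A^{1/2}\bm\xi^+=\m A^{1/2}\bm\xi-\m a+\m c$. Therefore
\[
\m a^+=\m c+\m Q(\m b+\m c),\qquad \m b^+=\m b-\m Q(\m b+\m c).
\]
Since $\|\m Q\|\le1/4$, we also have $2\|\m Q(\m b+\m c)\|^2\le\|\m b\|_{\m Q}^2+\|\m c\|_{\m Q}^2$. Hence
\begin{align*}
\|\m a^+\|^2+\|\m b^+\|^2&\le\|\m c\|^2+3\|\m c\|_{\m Q}^2+\|\m b\|^2-\|\m b\|_{\m Q}^2\\
&\le(1+\tfrac34\delta)(1-\delta)^2\|\m a\|^2+(1-2\beta)\|\m b\|^2 .
\end{align*}
Both coefficients are at most $1-2\beta\le(1-\beta)^2$.
\end{proof}

\begin{lemma}\label{glob}
If $0<\alpha\le\beta/(128\kappa)$, then $\m v^t\to\m 0$ and $\m x_\perp^t\to\m 0$ for every starting point.
\end{lemma}
\begin{proof}
Translate so that $\m z^*=\m 0$, and let $f(\m x)=\sum_if_i(\m x_i)$ and $\m g^*=\nabla f(\m 0)$. The vectors
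\[
\bm\nu^t=\m v^t-\m g^t+\m g^*,\qquad \bm\pi^t=\bm\nu^t-(\rho/\alpha)\cL\m x^t
\]
lie in the range of $\cL$. Their increments are $\rho\cL(\m x^t+\m d^t)$ and $\rho\cL\m x^t$, respectively. Define the nonnegative potential
\[
V_t=f(\m x^t)-f(\m 0)-\langle\m g^*,\m x^t\rangle+\frac\alpha{2\rho}\big(\|\bm\nu^t\|_{\cL^\dagger}^2+\|\bm\pi^t\|_{\cL^\dagger}^2\big).
\]
Omitting the index $t$, smoothness of $f$ and $\|\cL\|\le2$ give
\[
\frac{V_{t+1}-V_t}\alpha\le\langle\m v,\m d\rangle+\Big(\frac{L\alpha}2+2\rho\Big)\|\m d\|^2+2\langle\bm\nu,\m x\rangle-\rho\Big(\frac1\alpha-\frac32\Big)\|\m x\|_{\cL}^2 .
\]
By Lemma~\ref{lemH}, $\|\m d\|^2\le(2/\mu)\m v\tr\m H\m v$ and $\m v\tr\m H\m v\ge\|\m v\|^2/(2L)$. Since $(L\alpha+4\rho)/\mu\le3/4$, the first two terms sum to at most $-\|\m v\|^2/(8L)$. The last term is at most $-(L\beta/\alpha)\|\m x_\perp\|^2\le-128\kappa L\|\m x_\perp\|^2$.

It remains to bound $\langle\bm\nu,\m x\rangle$ when it is positive. In that case $m=\langle\m g-\m g^*,\m x\rangle$ satisfies $m\le\langle\m v,\m x\rangle\le\|\m v\|\sqrt{m/\mu}$. Thus $\|\m g-\m g^*\|^2\le Lm\le\kappa\|\m v\|^2$, and
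\[
2\langle\bm\nu,\m x\rangle=2\langle\bm\nu,\m x_\perp\rangle\le4\sqrt\kappa\,\|\m v\|\|\m x_\perp\|\le\frac{\|\m v\|^2}{16L}+64\kappa L\|\m x_\perp\|^2 .
\]
Summing over $t$ shows that $\|\m v^t\|^2$ and $\|\m x_\perp^t\|^2$ are summable.
\end{proof}

\begin{theorem}\label{thmC}
Let Assumption~\ref{as1} hold, let $\delta>0$, and choose $\rho$ and $\beta$ by \eqref{par}. On every connected network, PDMBFGS has the following properties.
\begin{itemize}
\item[(a)] If $0<\alpha\le\beta/(128\kappa)$, every run is asymptotically Newton.
\item[(b)] For every common starting point $\m z^0\ne\m z^*$, we have $\Delta(\alpha)=O(\alpha)$ as $\alpha\to0$. In particular, \eqref{DM} holds at all nodes for all sufficiently small $\alpha$.
\item[(c)] If the $f_i$ are quadratic, every run with $\alpha\in(0,1]$ converges with R-factor at most $\max\{1-\alpha,1-\beta\}$. It is asymptotically Newton if $\alpha<\beta$.
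\end{itemize}
\end{theorem}
\begin{proof}
The function $\mathcal E_{\m A}^2$ is a positive definite quadratic form in $(\m r,\bm\xi_\perp)$. It depends smoothly on $\m A$, which ranges over a compact convex set. Hence the norms $\mathcal E_{\m A}$ are uniformly equivalent, and $\mathcal E_{\m A'}\le(1+c_1\|\m A'-\m A\|)\mathcal E_{\m A}$ for some constant $c_1$.

Choose a constant $c_2$ such that $E_t=c_2\mathcal E_{\m A^{t-1}}(\m r^t,\bm\xi^t)\ge\|\m r^t\|+\|\bm\xi_\perp^t\|$. Let $\m S^t=(\bar{\m g}^t,\m x_\perp^t)$ and $N_t=\|\m S^t\|+E_t$. Since $\bar{\m v}^t=\bar{\m g}^t$,
\begin{equation}\label{slow}
\m S^{t+1}=\theta\m S^t+\alpha(\bar{\m r}^{t+1},\bm\xi_\perp^{t+1}).
\end{equation}
Strong convexity gives $\|\m x^t-\m 1\otimes\m z^*\|=O(\|\m S^t\|)$. Moreover, the map $\m x\mapsto(\bar{\m g},\m x_\perp)$ has an invertible derivative at $\m 1\otimes\m z^*$. As $\m d^t=\m s^t/\alpha$, a run is therefore asymptotically Newton whenever $\theta^{-t}\m S^t$ converges.

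For quadratics, \eqref{inner} and Lemmas~\ref{lemH} and~\ref{uzawa} give $E_{t+1}\le(1-\beta)E_t$. Together with \eqref{slow}, this proves (c).

In general, let $\alpha\le\beta/4$. The identities
\[
\theta\m d_\perp^{t-1}=\bm\xi_\perp^t-\m x_\perp^t,\qquad \frac\theta n\sum_i\m A_i^{t-1}\m d_i^{t-1}=\bar{\m r}^t-\bar{\m g}^t
\]
show that $\|\m d^{t-1}\|=O(N_t)$. Hence $\|\m d^t\|=O(N_t)$ and, by \eqref{At}, $\|\m A^t-\m A^{t-1}\|=O(\alpha N_t)$. All these constants are independent of $\alpha$ and $t$. By \eqref{inner}, \eqref{slow} and Lemma~\ref{uzawa}, the recursions \eqref{twoeq} hold for $t\ge1$ with such a constant $c$.

In case (a), Lemma~\ref{glob} gives $\m d^t\to\m 0$ and $N_t\to0$, so Lemma~\ref{two} applies from a sufficiently late time. In case (b), $N_1=O(1)$ and $\m S^1=\m S^0+O(\alpha)$. For small $\alpha$, Lemma~\ref{two} applies from $t=1$ and gives $\theta^{-t}\m S^t=(\nabla F(\m z^0),\m 0)+O(\alpha)$ uniformly in $t$. The bound $\|\nabla F(\m x_i^t)-\bar{\m g}^t\|\le2\|\m x_\perp^t\|$ completes the proof.
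\end{proof}

\begin{remark}
With $\bar\tau=1/L$, PDMBFGS asymptotically needs $O\big(\frac{\kappa^3}{1-\lambda_2}\ln\frac1\epsilon\big)$ communication rounds. On quadratics it needs $O\big(\frac{\kappa^2}{1-\lambda_2}\ln\frac1\epsilon\big)$ rounds with any $\alpha\in[\beta,1]$, including the unit stepsize. The general bound of \cite{wwz} is of order at least $\frac{\kappa^4}{(1-\sigma^2)^2}\ln\frac1\epsilon$. Our theorems identify the trajectory and the exact rate of memoryless methods. They do not improve the worst-case complexity of the best first-order methods \cite{song}.
\end{remark}

\section{EXAMPLES AND THRESHOLDS}
In this section we use quadratic problems to examine the two restrictions in Theorem~\ref{thmA}, on the scaling factor and on the network.

\subsection{The Scaling Factor}
Theorem~\ref{thmA} covers the default scaling for $\kappa<2$. This threshold is sharp.

\begin{proposition}\label{propBB}
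Let $\bar\tau=\infty$ and $\sigma=0$. For every $\kappa>2$, there are a quadratic problem with $p=2$ satisfying Assumption~\ref{as1} and a point $\m z^0$ for which DMBFGS has $\liminf_{\alpha\to0}\Delta(\alpha)>0$.
\end{proposition}
\begin{proof}
The problem classes grow with $\kappa$, so we may assume $\kappa\le3$. Let every $f_i$ equal $\frac12\m z\tr\m A\m z$, where $\m A=\operatorname{diag}(1,\kappa)$. From a common start all nodes coincide, and so do the two secant pairs.

We work with $\tilde{\m x}=\m A^{1/2}\m x_i$ and call $b/a$ the slope of a vector $(a,b)$. If the last step has slope $\omega$, then by \eqref{PAP} the next step is $-\alpha\tilde{\m H}\tilde{\m x}$, where
\[
\tilde{\m H}=\m I+\frac{(\kappa-1)(1-\omega^2)}{1+\kappa\omega^2}\,\m P
\]
and $\m P$ projects onto the span of $(-\omega,1)$. Let $\Phi(\omega,\varphi)$ be the slope of this step when $\tilde{\m x}$ has slope $\varphi$. Then $\Phi(\varphi,\varphi)=\varphi$ and
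\[
\Phi(\omega,0)=-\frac{(\kappa-1)\,\omega(1-\omega^2)}{1+2\kappa\omega^2+\omega^4}.
\]
On $|\omega|\le1/2$, this function has modulus at most $(\kappa-1)/(2\sqrt{2\kappa})<1/2$. It vanishes there only at $0$, where its derivative is $1-\kappa<-1$.

Hence we can choose a small $m>0$, and then $\varphi_1\in(0,m/4)$, such that for all $|\varphi|\le\varphi_1$,
\begin{itemize}
\item $|\partial_\omega\Phi|>1$ and $|\Phi|<1/2$ on $|\omega|\le m$;
\item $\Phi(\cdot,\varphi)$ maps $J=\{\omega:m\le|\omega|\le1/2\}$ into its interior.
\end{itemize}
Start from a point with slope $\varphi_0=\varphi_1/2$. The first step has slope $\kappa\varphi_0$, which lies in $(0,m)$ and differs from the fixed point $\varphi_0$. Its orbit under $\Phi(\cdot,\varphi_0)$ therefore reaches the interior of $J$ after finitely many steps.

The true iterate moves by $O(\alpha)\|\tilde{\m x}\|$ per step. So there are $k$ and $T>0$ such that, for all small $\alpha$, the true slopes satisfy $|\varphi|\le\varphi_1$ and $\omega\in J$ for $k\le t\le T/\alpha$. At these times $\tilde{\m x}\tr\tilde{\m H}\tilde{\m x}\ge(1+c)\|\tilde{\m x}\|^2$ for a fixed $c>0$. At $t=\lfloor T/\alpha\rfloor$ this gives
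\[
\theta^{-t}\|\tilde{\m x}^t\|\le(\exp(-cT)+o(1))\|\tilde{\m x}^0\| .
\]
Since $\nabla F(\m x_i)=\m A^{1/2}\tilde{\m x}$, the quantity $\Delta(\alpha)$ stays away from zero.
\end{proof}

\subsection{The Network}
Let the $f_i$ be quadratic with Hessians $\m A_i$, let $\m z^*=\m 0$, and let $0<\alpha<1-\sigma$. The cap $\bar\tau$ is arbitrary. A state of DMBFGS is a triple $(\m x^{t-1},\m x^t,\m v^{t-1})$ with $\bar{\m v}^{t-1}=\bar{\m g}^{t-1}$. We describe it by $\bar{\m x}^t$ and $\m Z^t=(\m q^t,\m q^{t-1},\m r^t)$. If $(\bar{\m x}^t,\m Z^t)=(\m e,\m 0)$, then
\begin{equation}\label{ray}
\m x^t=\theta\m x^{t-1}=\m 1\otimes\m e,\qquad
\check{\m y}^{t-1}=-\alpha\m v^{t-1}=\alpha(\m W-\theta\m I)^{-1}\m W\m A\m s^{t-1}.
\end{equation}
Taking $\m e=\m 0$ shows that this linear description is injective. Both spaces have dimension $(3n-1)p$, so it is bijective.

Fix $\m e\ne\m 0$. As $\alpha\to0$ we have $\alpha(\m W-\theta\m I)^{-1}\m W\to\m M$. For small $\alpha$, the tracked pairs are therefore accepted in a neighborhood of the state \eqref{ray}. At that state, each $\m H_i^t$ tends to $\m H_{\m e}=H(\m e,\bar{\m A}\m e)$.

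By Lemma~\ref{rec} and \eqref{dt}, the next state is $(\theta\m e,\m 0)$. From then on all nodes perform exactly the damped Newton iteration for $F$. We call this orbit the \emph{Newton ray} through $\m e$. The iteration is homogeneous, so $(\m e,\m 0)$ is a fixed point for the rescaled states $\theta^{-t}(\bar{\m x}^t,\m Z^t)$.

We call the ray \emph{stable} if this point is Lyapunov stable and every nearby orbit converges to a point $(\m e',\m 0)$. Such orbits satisfy \eqref{DM}. We call the ray \emph{unstable} if the point is not Lyapunov stable.

\begin{theorem}\label{thmB}
Let $\m B$ be block diagonal with blocks $\m H_{\m e}^{1/2}\m A_i\m H_{\m e}^{1/2}$, and define
\[
\bm\Pi(\zeta)=(\zeta\m I-\m W)(\zeta^2\m I-2\zeta\m W+\m W)+(\zeta-1)^2\m W^2\m B .
\]
If $\bm\Pi(\zeta)$ is nonsingular for all complex $\zeta\ne1$ with $|\zeta|\ge1$, the Newton ray through $\m e$ is stable for all sufficiently small $\alpha$. If $\bm\Pi(\zeta)$ is singular for some $|\zeta|>1$, the ray is unstable for all sufficiently small $\alpha$.
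\end{theorem}
\begin{proof}
By Lemma~\ref{rec} and \eqref{dt}, near $(\m e,\m 0)$ the rescaled iteration has the form
\[
(\bar{\m x},\m Z)\mapsto(\bar{\m x}+\m R\m Z,\ \theta^{-1}\m T\m Z),
\]
where the matrices $\m R$ and $\m T$ are Lipschitz functions of the state. Suppose that $\m T$ has spectral radius below $\theta$ at the fixed point. Then $\m Z$ contracts nearby in a suitable norm, and the total change of $\bar{\m x}$ is bounded by a constant times the initial $\|\m Z\|$. This gives stability.

If the spectral radius exceeds $\theta$, the linearization has an eigenvalue outside the closed unit disk and the remainder is quadratic. Such a fixed point is unstable by the linearized instability theorem \cite[Theorem 5.1.5]{henry}.

As $\alpha\to0$, the matrix $\m T$ tends to the matrix $\m T_0$ of \eqref{ra}--\eqref{rc} with $\theta=1$ and $\m H=\m I_n\otimes\m H_{\m e}$. It remains to find the eigenvalues of $\m T_0$ with $|\zeta|\ge1$. The eigenvalue equations are
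\begin{gather*}
(\zeta^2\m I-2\zeta\m W+\m W)\m q=-\zeta(\m W-\m M)\m H\m r,\\
\m w=-\m M\m H\m r+(\zeta-1)^2\m q/\zeta,\qquad (\zeta\m I-\m W)\m r=\m W\m A\m w,
\end{gather*}
where $\m M\m q=\m 0$. For $\zeta=1$, averaging the last equation gives $\bar{\m A}\m H_{\m e}\bar{\m r}=\m 0$. Then $\m w$, $\m r$ and $\m q$ vanish in turn, so $1$ is not an eigenvalue.

For $\zeta\ne1$, the first two equations are equivalent to
\[
\m q=\zeta\m w_\perp/(\zeta-1)^2,\qquad (\zeta^2\m I-2\zeta\m W+\m W)\m w=-(\zeta-1)^2\m W\m H\m r .
\]
The third determines $\m r$ from $\m w$. Since $\m H$ commutes with $\m W$, eliminating $\m r$ leaves $\bm\Pi(\zeta)\m H^{-1/2}\m w=\m 0$. The theorem follows by continuity of eigenvalues.
\end{proof}

\begin{corollary}\label{cor}
The following statements hold for all sufficiently small $\alpha$.
\begin{itemize}
\item[(a)] Let all $\m A_i$ be equal. If $\lambda_n>2-\sqrt5$ and $\bar\tau=1/L$, the ray is stable. If $\lambda_n<2-\sqrt5$, it is unstable for any $\bar\tau$.
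\item[(b)] If $\m W\succeq\m 0$ and $\frac12\m I\preceq\m B\prec2\m I$, the ray is stable. For $p=1$, the condition on $\m B$ reads $\frac12\le A_i/\bar A<2$ for all $i$.
\item[(c)] If $\m e\tr\m A_i\m e>2\m e\tr\bar{\m A}\m e$ for some $i$, and $\m W$ is sufficiently close to $\m I$, the ray is unstable for any $\bar\tau$.
\end{itemize}
\end{corollary}
\begin{proof}
(a) Here $\m B$ commutes with $\m W$. By \eqref{PAP}, it has the eigenvalue $1$, and its spectrum lies in $(0,1]$ when $\bar\tau=1/L$. For eigenvalues $\lambda$ of $\m W$ and $b$ of $\m B$, we must examine
\begin{equation}\label{cubic}
(\zeta-\lambda)(\zeta^2-2\lambda\zeta+\lambda)+b\lambda^2(\zeta-1)^2=0 .
\end{equation}
For $b=1$ and $\zeta=-1$, the left side equals $\lambda^2-4\lambda-1$. This is positive when $\lambda<2-\sqrt5$, so there is then a root below $-1$.

Now let $0<b\le1$. For $\lambda=1$ the roots are $1$ and $1-b$. For $|\lambda|<1$ and $|\zeta|\ge1$, equation \eqref{cubic} reads $\zeta=k(1-bk)$, where $k=\lambda(\zeta-1)/(\zeta-\lambda)$. This M\"obius map takes values in the disk whose diameter joins $0$ and $2\lambda/(1+\lambda)$. If $\lambda\ge0$, then $|k|<1$ and $|1-bk|\le1$. If $2-\sqrt5<\lambda<0$, then $|k|<(\sqrt5-1)/2$, so $|k|(1+|k|)<1$. Both cases contradict $|\zeta|\ge1$.

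(b) Suppose that $\bm\Pi(\zeta)\m w=\m 0$ with $\|\m w\|=1$, $|\zeta|\ge1$ and $\zeta\ne1$. Projecting onto the null space of $\m W$ shows that $\m w$ lies in the range of $\m W$. With $\m w^*$ the conjugate transpose, put $m_j=\m w^*(\m W^\dagger-\m I)^j\m w\ge0$ and $b=\m w^*\m B\m w\in[\frac12,2)$. Multiplying by $\m w^*(\m W^\dagger)^2$ gives
\[
(\zeta-1)^3+m_1\zeta(\zeta-1)(2\zeta-1)+m_2\zeta^3+b(\zeta-1)^2=0 .
\]
The number $\omega=(\zeta+1)/(\zeta-1)$ has nonnegative real part and satisfies
\[
m_2\omega^3+(3m_2+2m_1)\omega^2+(3m_2+8m_1+4b)\omega+(m_2+6m_1+8-4b)=0 .
\]
If $m_2=0$, then $m_1=0$ and $\omega=1-2/b<0$. Otherwise all coefficients are positive. Because $12b\ge8-4b$, the product of the middle two exceeds the product of the outer two. The Routh--Hurwitz criterion then gives $\operatorname{Re}\omega<0$. Both cases are contradictory.

(c) The secant equation gives $\m e\tr\m H_{\m e}^{-1}\m e=\m e\tr\bar{\m A}\m e$, so $\lambda_{\max}(\m B)>2$. At $\m W=\m I$ we have $\bm\Pi(\zeta)=(\zeta-1)^2((\zeta-1)\m I+\m B)$, which is singular at $\zeta=1-\lambda_{\max}(\m B)<-1$. The roots of the monic polynomial $\det\bm\Pi$ depend continuously on $\m W$.
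\end{proof}

\section{CONCLUSIONS}
At small stepsizes, the secant equation turns memoryless BFGS into an iterative solver for the Newton equation, and the stepsize does not slow that solver. With capped scaling on a well-connected network, DMBFGS therefore follows the Newton flow and converges with factor $1-\alpha$. Eigenvalue bounds alone give at best $1-\alpha/(2\kappa)$. For the same reason, a smaller stepsize cannot stabilize the solver when the scaling, a negative mixing eigenvalue or unequal curvature makes it unstable. PDMBFGS avoids both network obstructions by using local pairs. We have not determined the limiting trajectories of DMBFGS in the unstable cases, or whether the stepsize bound for PDMBFGS can be improved.

\begin{thebibliography}{99}
\bibitem{berahas} A. S. Berahas, F. E. Curtis, and B. Zhou, \emph{Limited-memory BFGS with displacement aggregation}, arXiv:1903.03471, 2019.
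\bibitem{bpv} J. H. Bramble, J. E. Pasciak, and A. T. Vassilev, \emph{Analysis of the inexact Uzawa algorithm for saddle point problems}, SIAM J. Numer. Anal., 34 (1997).
\bibitem{bdm} C. G. Broyden, J. E. Dennis, and J. J. Mor\'e, \emph{On the local and superlinear convergence of quasi-Newton methods}, J. Inst. Math. Appl., 12 (1973).
\bibitem{dm} J. E. Dennis and J. J. Mor\'e, \emph{A characterization of superlinear convergence and its application to quasi-Newton methods}, Math. Comp., 28 (1974).
\bibitem{eisen17} M. Eisen, A. Mokhtari, and A. Ribeiro, \emph{Decentralized quasi-Newton methods}, IEEE Trans. Signal Process., 65 (2017).
\bibitem{eisen19} M. Eisen, A. Mokhtari, and A. Ribeiro, \emph{A primal-dual quasi-Newton method for exact consensus optimization}, IEEE Trans. Signal Process., 67 (2019).
\bibitem{henry} D. Henry, \emph{Geometric Theory of Semilinear Parabolic Equations}, Lecture Notes in Math. 840, Springer, 1981.
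\bibitem{liu} H. Liu, J. Zhang, A. M.-C. So, and Q. Ling, \emph{A communication-efficient decentralized Newton's method with provably faster convergence}, arXiv:2210.00184, 2022.
\bibitem{nedic} A. Nedi\'c, A. Olshevsky, and W. Shi, \emph{Achieving geometric convergence for distributed optimization over time-varying graphs}, SIAM J. Optim., 27 (2017).
\bibitem{shanno} D. F. Shanno, \emph{On the convergence of a new conjugate gradient algorithm}, SIAM J. Numer. Anal., 15 (1978).
\bibitem{song} Z. Song, L. Shi, S. Pu, and M. Yan, \emph{Optimal gradient tracking for decentralized optimization}, arXiv:2110.05282, 2021.
\bibitem{varagnolo} D. Varagnolo, F. Zanella, A. Cenedese, G. Pillonetto, and L. Schenato, \emph{Newton--Raphson consensus for distributed convex optimization}, IEEE Trans. Automat. Control, 61 (2016).
\bibitem{wwz} L. Wang, H. Wu, and H. Zhang, \emph{Decentralized conjugate gradient and memoryless BFGS methods}, arXiv:2409.07122, 2024.
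\bibitem{wuwang} H. Wu and L. Wang, \emph{An adaptive decentralized quasi-Newton method with stepsizes independent of the local-update budget}, arXiv:2606.09070, 2026.
\bibitem{xu} J. Xu, S. Zhu, Y. C. Soh, and L. Xie, \emph{Augmented distributed gradient methods for multi-agent optimization under uncoordinated constant stepsizes}, in Proc. 54th IEEE Conference on Decision and Control, 2015.
\bibitem{nt} J. Zhang, Q. Ling, and A. M.-C. So, \emph{A Newton tracking algorithm with exact linear convergence rate for decentralized consensus optimization}, arXiv:2008.10157, 2020.
\bibitem{zlsl} J. Zhang, H. Liu, A. M.-C. So, and Q. Ling, \emph{Variance-reduced stochastic quasi-Newton methods for decentralized learning}, IEEE Trans. Signal Process., 71 (2023).
\end{thebibliography}

\end{document}
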